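# A finiteness principle with logarithmic loss for Lipschitzian monotone mappings and pseudocontractions in ℝᵈ

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a mapping into $\mathbb R^d$ be given on $N$ points of $\mathbb R^d$, and suppose that its restriction to any $d+1$ or fewer points extends to an $L$-Lipschitzian monotone mapping of $\mathbb R^d$. We construct a monotone extension of the whole mapping with Lipschitz constant at most $Cd^3L\log(N+1)$, where $C$ is absolute. No strong monotonicity or separation of the points is assumed. For each fixed $d\ge7$, the dependence on $N$ is optimal up to a factor $\log\log N$. A corresponding theorem for Lipschitzian pseudocontractions follows.

**MSC:** 47H05; 47H09; 47J20; 54C20

**Keywords:** monotone mappings; pseudocontractions; Lipschitz extension; finiteness principle; variational inequality

## 1 Introduction

Let $S$ be a nonempty subset of $\mathbb R^d$ and let $A:S\to\mathbb R^d$. The interpolation problem for Lipschitzian monotone mappings is to find

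$$B:\mathbb R^d\to\mathbb R^d\ \text{ monotone and $L$-Lipschitzian, with } B|_S=A. \tag{1.1}$$

Let $\Lambda(A)$ be the least such $L$, with $\Lambda(A)=\infty$ if there is none. Two problems of fixed point theory reduce to (1.1).

(1) A mapping $T$ extends to a Lipschitzian pseudocontraction if and only if $\Lambda(I-T)<\infty$.

(2) A mapping $F$ extends to a Lipschitzian $\varsigma$-strongly monotone mapping if and only if $\Lambda(F-\varsigma I)<\infty$.

The algorithm of Yao, Agarwal and Liou [1] combines mappings of these two kinds with a contraction and an inverse strongly monotone mapping. As in most convergence proofs, its estimates come from inequalities between two points at a time. For the last two classes such inequalities lose no information, because of the following classical theorem.

**Theorem 1.1** ([2, 3]) *Every $L$-Lipschitzian mapping from a subset of a Hilbert space $H$ into $H$ has an $L$-Lipschitzian extension to $H$. Consequently every $\alpha$-inverse strongly monotone mapping has an $\alpha$-inverse strongly monotone extension.*

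Constructive proofs were given by Reich and Simons [4] and by Bauschke and Wang [5]. Problem (1.1) behaves differently. Ryu *et al.* [6, Proposition 3] gave a Lipschitzian monotone mapping on three points of the plane with $\Lambda(A)=\infty$. They noted that worst-case analyses of methods such as the extragradient method therefore lose their guarantee of tightness. Stronger necessary inequalities, for this and related classes, are studied in [7, 8].

We ask how much information inequalities on boundedly many points can miss. Put

$$\Lambda_m(A)=\sup\{\Lambda(A|_{S'}):S'\subset S,\ 1\le|S'|\le m\}.$$

In Whitney extension theory, a bound for a global extension constant in terms of such local ones is called a finiteness principle; see [9]. The purpose of this paper is to prove that, for every mapping on $N$ points of $\mathbb R^d$,

$$\Lambda(A)\le Cd^3\log(N+1)\,\Lambda_{d+1}(A). \tag{1.2}$$

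The number $d+1$ cannot be lowered. For $d\ge7$ and $N\ge16$ we also construct mappings on at most $N$ points such that

$$\Lambda_m(A)\le C\log(m+1)\ \text{ for all } m,\qquad \Lambda(A)\ge c\,\frac{\log N}{\log\log N}. \tag{1.3}$$

Thus, for fixed $d\ge7$ and $m\ge d+1$, the worst loss of $m$-point tests is $(\log N)^{1+o(1)}$. We do not close the $\log\log N$ gap, and (1.3) makes no claim for $d\le6$.

The proof of (1.2) perturbs the quadratic program underlying Theorem 1.1 at random and averages the results, much as in the resolvent average [10]. Exponential perturbations are familiar from online optimization [11], and random constructions from Lipschitz extension [12]. The new step is a skew-symmetric coupling of the perturbed programs, which keeps both monotonicity and interpolation exact.

## 2 Notations and lemmas

The letters $c,C$, when used as constants, are positive and absolute, and may change from line to line. A mapping $A:S\to\mathbb R^d$ is called

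- (D₁) *monotone* if $\langle As-Ar,s-r\rangle\ge0$ for all $s,r\in S$;
- (D₂) *$L$-Lipschitzian* if $\|As-Ar\|\le L\|s-r\|$ for all $s,r\in S$;
- (D₃) *pseudocontractive* if $I-A$ is monotone;
- (D₄) *$\varsigma$-strongly monotone* if $A-\varsigma I$ is monotone.

Let $S$ be finite and let $A$ be monotone. The matrix $K_{sr}=\langle As-Ar,s-r\rangle$ is symmetric and has nonnegative entries. Expanding the inner product shows that its rank is at most $D:=2d+2$. For $\lambda\in\mathbb R^S$ put

$$X\lambda=\sum_s\lambda_ss,\qquad Y\lambda=\sum_s\lambda_sAs,\qquad q(\lambda)=\sum_{s,r}K_{sr}|\lambda_s||\lambda_r|.$$

Call $\lambda$ *balanced* if $\sum_s\lambda_s=0$. Let $\beta(A)\in[0,\infty]$ be the infimum of all $L\geq0$ such that

$$\|Y\lambda\|^2\le L^2\|X\lambda\|^2+Lq(\lambda)\quad\text{for all balanced }\lambda. \tag{2.1}$$

Both $\beta$ and $\Lambda$ are positively homogeneous in $A$. The set of probability vectors on $S$ is denoted by $\Delta$.

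**Lemma 2.1** ([13]) *Let $\mathcal M$ be a nonempty bounded closed convex subset of a Hilbert space, and let $F$ be continuous and monotone on that space. Then some $\mu\in\mathcal M$ satisfies $\langle F\mu,\nu-\mu\rangle\ge0$ for all $\nu\in\mathcal M$.*

**Lemma 2.2** *Let $B:\mathbb R^d\to\mathbb R^d$ be monotone and $L$-Lipschitzian.*

(i) *If a random vector $x$ takes finitely many values and has mean $\bar x$, then*
$$\|\mathbb EBx-B\bar x\|^2\le4L\,\mathbb E\langle Bx-B\bar x,x-\bar x\rangle.$$

(ii) *If $B$ extends $A$, then every balanced $\lambda$ satisfies*
$$\|Y\lambda\|\le L\|X\lambda\|+2\sqrt{Lq(\lambda)}. \tag{2.2}$$
*In particular, $\beta(A)\le5\Lambda(A)$.*

*Proof* Let $V=\mathbb E\langle Bx,x-\bar x\rangle$. For every $u$,

$$0\le\mathbb E\langle Bx-B(\bar x+u),x-\bar x-u\rangle\le V-\langle\mathbb EBx-B\bar x,u\rangle+L\|u\|^2.$$

Minimizing over $u$ gives (i).

For (ii), rescale so that $\lambda=\mu-\nu$, where $\mu,\nu\in\Delta$ have disjoint supports. The values of $V$ for these two distributions are $\frac12\mu^{\mathsf T}K\mu$ and $\frac12\nu^{\mathsf T}K\nu$, and their square roots sum to at most $\sqrt{q(\lambda)}$. Apply (i) twice and use the Lipschitz condition at the two means. The last assertion follows from the Cauchy–Schwarz inequality, since $\frac1{25}+\frac45\le1$. □

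**Lemma 2.3** *Let $A$ be monotone on a finite set. If (2.2) holds for all balanced vectors supported on at most $d+1$ points, then $\beta(A)\le65(d+1)L$.*

*Proof* Call a decomposition $\lambda=\sum_j\gamma_j$ *conformal* if $|\lambda_s|=\sum_j|(\gamma_j)_s|$ for all $s$. In that case $\sum_jq(\gamma_j)\le q(\lambda)$.

First let $\gamma$ be balanced, with $d+2$ support points, $X\gamma=0$ and $w=Y\gamma\ne0$. Every balanced $\eta$ satisfies $\eta^{\mathsf T}K\gamma=-\langle X\eta,w\rangle$. The conditions $\sum_s\eta_s=0$ and $X\eta\in\mathbb Rw$ are $d$ linear equations. Their solutions supported in $\operatorname{supp}\gamma$ therefore contain a plane through $\gamma$.

Intersect this plane with the closed orthant containing $\gamma$. The two boundary rays give a conformal decomposition $\gamma=\gamma_1+\gamma_2$, with supports of size at most $d+1$. The identity above yields $\|X\gamma_1\|+\|X\gamma_2\|\le q(\gamma)/\|w\|$. Hence

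$$\|w\|\le\frac{Lq(\gamma)}{\|w\|}+2\sqrt{2Lq(\gamma)},\qquad\text{so}\qquad\|Y\gamma\|\le4\sqrt{Lq(\gamma)}. \tag{2.3}$$

Now let $\lambda=\mu-\nu$, with $\mu,\nu\in\Delta$ disjointly supported. The quantities $X\lambda$, $Y\lambda$ and $q(\lambda)$ depend only on the means of $(s,As,\langle s,As\rangle)$ under $\mu$ and $\nu$. By Carathéodory's theorem, we may assume that $\lambda$ has at most $4d+4$ support points.

Consider the pointed polyhedral cone of balanced $\gamma$ supported in $\operatorname{supp}\lambda$ such that $\gamma_s\lambda_s\ge0$ for all $s$ and $X\gamma\in\mathbb R_+X\lambda$. Write $\lambda$ as a sum of at most $4d+4$ vectors $\gamma_j$ on its extreme rays. Counting equations shows that $\gamma_j$ has at most $d+1$ support points if $X\gamma_j\ne0$, and at most $d+2$ otherwise. The decomposition is conformal, and $\sum_j\|X\gamma_j\|=\|X\lambda\|$. By the hypothesis and (2.3),

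$$\|Y\lambda\|\le L\|X\lambda\|+8\sqrt{(d+1)Lq(\lambda)}.$$

The Cauchy–Schwarz inequality completes the proof. □

The next lemma is a standard bound on total sensitivity; compare [14].

**Lemma 2.4** *Let $\nu\in\Delta$ and suppose that $c_s=(K\nu)_s>0$ for all $s$. Put $\sigma_s=\max_rK_{sr}/c_r$. Then*

$$\sum_s\sigma_s\nu_s\le D,\qquad q(\lambda)\le|\operatorname{supp}\lambda|\sum_s\sigma_sc_s\lambda_s^2\quad(\lambda\in\mathbb R^S).$$

*Proof* The nonnegative vectors $f_r=(K_{sr}/c_r)_s$ satisfy $\langle f_r,\nu\rangle=1$ and span a space of dimension at most $D$. Choose from them a basis $(f_{r_i})$ of maximal volume. By Cramer's rule, each $f_r$ has coordinates in $[-1,1]$ in this basis. Thus $\sigma\le\sum_if_{r_i}$, which proves the first inequality.

Next, $K_{sr}\le\sigma_sc_r$ and $K_{sr}\le\sigma_rc_s$. Hence $K_{sr}\le\sqrt{\sigma_sc_s}\sqrt{\sigma_rc_r}$, and the second inequality follows by Cauchy–Schwarz. □

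For $N=|S|$, put

$$\ell=\log(N+1),\qquad\delta=\frac1{60D^2\ell}.$$

Give $\Omega=[0,1]^S$ the probability measure whose coordinates $\omega_s$ are independent with density $f(t)=\ell e^{\ell t}/N$. Call a subset of $S$ *steep* if it supports a balanced $\lambda$ with $\|Y\lambda\|>\|X\lambda\|$.

**Lemma 2.5** *Suppose that $\beta(A)\le\delta$. Let $\nu$ and $(c_s)$ be as in Lemma 2.4, and let $h\in\mathbb R^S$. For each $\omega\in\Omega$, let $\mu(\omega)$ minimize*

$$Q_\omega(\mu)=\tfrac12\|X\mu\|^2+\tfrac12\|Y\mu\|^2+\sum_s(h_s+\omega_sc_s)\mu_s$$

*over $\Delta$. Let $\mathcal I(\omega)$ be the set of indices of the smallest coordinates of $\nabla Q_\omega(\mu(\omega))$. If $\mathbb E\mu=\nu$, then $\mathcal I(\omega)$ is steep with probability at most $1/2$.*

*Proof* Write $Z\lambda=(X\lambda,Y\lambda)\in\mathbb R^{2d}$ and $\partial_s=\partial/\partial\omega_s$. Optimality means that $\operatorname{supp}\mu(\omega)\subset\mathcal I(\omega)$.

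The function $\omega\mapsto\min Q_\omega$ is concave, and every minimizer gives a supergradient $(c_s\mu_s)_s$. Hence the minimizer is unique almost everywhere. Prescribing its support and the set $\mathcal I$ imposes linear equations and strict linear inequalities on $(\omega,\mu)$. Thus, up to a null set, $\Omega$ is a finite union of open polyhedra on each of which the minimizer is unique and affine, and both index sets are constant.

On such a polyhedron $\mathcal I=\operatorname{supp}\mu$. Indeed, if $s\in\mathcal I$ and $\mu_s=0$, then increasing $\omega_s$ would leave $\mu$ optimal and remove $s$ from $\mathcal I$.

Differentiating the optimality equations gives

$$\langle Z\lambda,Z\partial_s\mu\rangle=-c_s\lambda_s \tag{2.4}$$

for every balanced $\lambda$ supported in $\mathcal I$. In particular, $Z$ is injective on these vectors, so $|\mathcal I|\le2d+1<D$. Taking $\lambda=\partial_s\mu$ gives $\|Z\partial_s\mu\|^2=-c_s\partial_s\mu_s$. Therefore (2.4) and the Cauchy–Schwarz inequality yield

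$$c_s\lambda_s^2\le\|Z\lambda\|^2(-\partial_s\mu_s).$$

If $\lambda$ witnesses that $\mathcal I$ is steep, then (2.1) gives $0<\|Z\lambda\|^2\le3\delta q(\lambda)$. By Lemma 2.4,

$$\sum_s\sigma_s(-\partial_s\mu_s)\ge\frac1{3\delta D}\quad\text{almost everywhere on the steep event}. \tag{2.5}$$

Put $U_s=\min\{\sigma_s\mu_s,4D\}$. Comparing the optimality inequalities at two values of $\omega_s$ shows that $\mu_s$, and hence $U_s$, is nonincreasing in $\omega_s$. Since $f'=\ell f$, integration by parts in that variable gives

$$\mathbb E(-\partial_sU_s)\le4Df(0)+\ell\,\mathbb EU_s\le\frac{4D\ell}N+\ell\sigma_s\nu_s.$$

Summing and using Lemma 2.4, we obtain

$$\mathbb E\sum_s(-\partial_sU_s)\le5D\ell. \tag{2.6}$$

By Markov's inequality and Lemma 2.4, the event $\max_s\sigma_s\mu_s\ge4D$ has probability at most $1/4$. By (2.5) and (2.6), the remaining part of the steep event has probability at most $15\delta D^2\ell=1/4$. □

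## 3 Main results

We construct the extension through its resolvent.

**Algorithm 3.1** *Let $A$ be given on $N\ge2$ points, with $K_{sr}>0$ for $s\ne r$ and $\beta(A)\le\delta$. Let*

$$\mathcal M=\{\mu\in L^2(\Omega;\mathbb R^S):\mu(\omega)\in\Delta\text{ almost surely}\}.$$

*For $\mu\in L^2(\Omega;\mathbb R^S)$, write $\bar\mu_s=\mathbb E\mu_s$ and $\hat\mu_s=\mathbb E(\omega_s\mu_s)$. For $p\in\mathbb R^d$, define*

$$(F_p\mu)_s=\langle s,X\mu-p\rangle+\langle As,Y\mu-p\rangle+\langle s,As\rangle+\omega_s(K\bar\mu)_s-(K\hat\mu)_s.$$

*Find $\mu\in\mathcal M$ such that*

$$\mathbb E\langle F_p\mu,\nu-\mu\rangle\ge0\quad\text{for all }\nu\in\mathcal M, \tag{3.1}$$

*and set*

$$Jp=\tfrac12(p+X\bar\mu-Y\bar\mu),\qquad B=J^{-1}-I.$$

**Theorem 3.2** *Under its assumptions, Algorithm 3.1 defines a monotone $8$-Lipschitzian extension of $A$ to $\mathbb R^d$. Consequently, every monotone mapping $A$ on $N$ points of $\mathbb R^d$ satisfies*

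$$\tfrac15\beta(A)\le\Lambda(A)\le1920(d+1)^2\log(N+1)\,\beta(A). \tag{3.2}$$

*Proof* We divide the proof into four steps.

*Step 1. The mapping $J$ is well defined and firmly nonexpansive.* The last two terms of $F_p$ give the bilinear form $\hat\nu^{\mathsf T}K\bar\mu-\bar\nu^{\mathsf T}K\hat\mu$, which is skew-symmetric. Thus $F_p$ is continuous, affine and monotone, and (3.1) has a solution by Lemma 2.1.

Let $\mu,\mu'$ be solutions at $p,p'$. Put $h=p'-p$, $u=X(\mu'-\mu)$ and $v=Y(\mu'-\mu)$. Adding the two variational inequalities gives

$$\mathbb E(\|u\|^2+\|v\|^2)\le\mathbb E\langle h,u+v\rangle. \tag{3.3}$$

Taking $h=0$ shows that $Jp$ does not depend on the choice of solution. Expanding squares in (3.3) gives

$$\mathbb E\|u-v\|^2+\mathbb E\|h-u-v\|^2\le\|h\|^2,$$

so $2J-I$ is nonexpansive. It also gives

$$2\langle Jp'-Jp,h\rangle=\|h\|^2+\mathbb E\langle h,u-v\rangle\ge\mathbb E(\|u\|^2+\|h-v\|^2). \tag{3.4}$$

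*Step 2. We have $J(r+Ar)=r$ for $r\in S$.* Let $p=r+Ar$, and let $\mu$ be constantly equal to the unit mass at $r$. Then

$$(F_p\mu)_s-(F_p\mu)_r=(1+\omega_s-\mathbb E\omega_r)K_{sr}\ge0.$$

Hence $\mu$ solves (3.1), and $Jp=r$.

*Step 3. The mapping $J$ is $\frac18$-strongly monotone.* Let $\mu$ be any solution of (3.1), and let $\mathcal I(\omega)$ index the smallest coordinates of $(F_p\mu)(\omega)$. The variational inequality says that $\mu(\omega)$ is supported in $\mathcal I(\omega)$ almost surely. We claim that

$$\mathbb P(\mathcal I\text{ is steep})\le\tfrac12. \tag{3.5}$$

If $\bar\mu$ is the unit mass at some $r$, then, for $s\ne r$, the difference $(F_p\mu)_s-(F_p\mu)_r$ is a constant plus $\omega_sK_{sr}$. Hence $\mathcal I=\{r\}$ almost surely. Otherwise all coordinates of $K\bar\mu$ are positive, and Lemma 2.5 applies with the fixed vectors

$$\nu=\bar\mu,\qquad h_s=\langle s,As\rangle-\langle s+As,p\rangle-(K\hat\mu)_s.$$

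This proves (3.5).

Now let $p_n\to p$, with $p_n\ne p$, and let $\mu_n$ be a solution at $p_n$. Every subsequence has a further subsequence along which $\mu_n\rightharpoonup\mu\in\mathcal M$. The quadratic part of $\mathbb E\langle F_p\mu,\mu\rangle$ is weakly lower semicontinuous, so $\mu$ solves (3.1) at $p$.

By (3.3), $X\mu_n\to X\mu$ and $Y\mu_n\to Y\mu$ in $L^2$. Weak convergence gives $\bar\mu_n\to\bar\mu$ and $\hat\mu_n\to\hat\mu$. Thus $F_{p_n}\mu_n\to F_p\mu$ in $L^2$. As $S$ is finite, the probability that $\mu_n(\omega)$ is supported in $\mathcal I(\omega)$ tends to one.

Apply (3.4) with $p'=p_n$. If $\mathcal I(\omega)$ supports $\mu_n(\omega)-\mu(\omega)$ and is not steep, then $\|v\|\le\|u\|$, and therefore

$$\|u\|^2+\|h-v\|^2\ge\tfrac12\|h\|^2.$$

By (3.5), and since the first subsequence was arbitrary,

$$\liminf_{n\to\infty}\frac{\langle Jp_n-Jp,p_n-p\rangle}{\|p_n-p\|^2}\ge\frac18.$$

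Since $J$ is Lipschitzian, integration along segments proves the assertion of this step.

*Step 4. Conclusion.* A Lipschitzian strongly monotone mapping of $\mathbb R^d$ is bijective, so $B$ is defined everywhere. It extends $A$ by Step 2. It is monotone because $J$ is firmly nonexpansive. The mapping $I-J$ is nonexpansive, so

$$\|B(Jp)-B(Jp')\|\le\|p-p'\|\le8\|Jp-Jp'\|.$$

The lower bound in (3.2) is Lemma 2.2. For the upper bound, we may assume $N\ge2$ and choose $\beta(A)<L<\infty$. For $t>0$, the matrix associated with $A+tI$ has positive off-diagonal entries, and (2.1) gives

$$\beta(A+tI)\le L_t:=L(1+t/L)^2.$$

Apply the algorithm to $(\delta/L_t)(A+tI)$. This gives $\Lambda(A+tI)\le8L_t/\delta$. Let $t\to0$ and then $L\to\beta(A)$, using the Arzelà–Ascoli theorem. Since $8/\delta=1920(d+1)^2\ell$, we obtain (3.2). □

**Theorem 3.3** *Let $S\subset\mathbb R^d$ have $N$ points. Every $A:S\to\mathbb R^d$ satisfies*

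$$\Lambda(A)\le Cd^3\log(N+1)\,\Lambda_{d+1}(A).$$

*The same bound, with $L$ in place of $\Lambda_{d+1}(A)$, holds if $A$ is monotone and satisfies the explicit inequalities (2.2) on all subsets of at most $d+1$ points.*

*Proof* If $\Lambda_{d+1}(A)<\infty$, then $A$ is monotone. Combine Lemmas 2.2 and 2.3 with Theorem 3.2. □

**Remark 3.4** Testing $d$ points is not enough. This is clear for $d=1$. For $d\ge2$, take the vertices and centroid of a $(d-1)$-simplex in $\mathbb R^{d-1}\times\{0\}$. Let $A$ vanish at the vertices and equal the last unit vector $e_d$ at the centroid. On any $d$ of these points, $A$ agrees with a monotone mapping $(x,t)\mapsto(-t\nabla g,g(x))$, where $g$ is affine. However, $K=0$, and the affine dependence of the $d+1$ points violates (2.2) for every $L$.

**Corollary 3.5** *Let $S\subset\mathbb R^d$ have $N$ points and let $T:S\to\mathbb R^d$.*

(i) *If every restriction of $T$ to at most $d+1$ points extends to an $L$-Lipschitzian pseudocontraction of $\mathbb R^d$, then $T$ extends to a pseudocontraction of $\mathbb R^d$ with Lipschitz constant at most $Cd^3(1+L)\log(N+1)$.*

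(ii) *If every such restriction extends to an $L$-Lipschitzian $\varsigma$-strongly monotone mapping of $\mathbb R^d$, where $\varsigma>0$, then $T$ has a $\varsigma$-strongly monotone extension with Lipschitz constant at most $Cd^3L\log(N+1)$.*

*Proof* Apply Theorem 3.3 to $I-T$ and to $T-\varsigma I$, respectively. In (ii), note that $\varsigma\le L$. □

Finally, we show that the logarithm is nearly optimal.

**Theorem 3.6** *For every $d\ge7$ and $N\ge16$, there is a monotone mapping $A$ on at most $N$ points of $\mathbb R^d$ such that*

$$\beta(A)\le C,\qquad\Lambda_m(A)\le C\log(m+1)\quad(m\ge1),\qquad\Lambda(A)\ge c\,\frac{\log N}{\log\log N}.$$

*Proof* For each integer $n\ge2$, we construct a monotone mapping on at most $e^{Cn\log n}$ points of $\mathbb R^7$ with

$$\beta(A)\le C,\qquad\Lambda(A)\ge cn. \tag{3.6}$$

This suffices. Theorem 3.2, applied to subsets, bounds $\Lambda_m(A)$. Embedding $\mathbb R^7$ in $\mathbb R^d$ changes none of the constants, since extensions can be compressed to $\mathbb R^7$ or composed with the orthogonal projection. For large $N$ take $n=\lfloor c\log N/\log\log N\rfloor$, and for bounded $N$ take the identity on two points.

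Put $b=16n^4$ and $\rho=128n^6$, so that

$$\rho^2=4b^3,\qquad b^2=2n^2\rho. \tag{3.7}$$

*Step 1. A weighted graph.* Call the digits $2,-1$ of type $+1$, and the digits $-2,1$ of type $-1$. Give $\pm2$ weight $\frac13$ and $\pm1$ weight $\frac23$. Each type is then a probability distribution with mean $0$ and second moment $2$.

A vertex of level $j\in\{0,\dots,n+1\}$ consists of

- a sign vector $\theta\in\{-1,1\}^n$;
- digits $u_i$ for $1\le i<j$ and $v_i$ for $j<i\le n$, each of type $\theta_i$;
- an integer $\zeta$.

Associate with it the numbers

$$\xi=\sum_{1\le i<j}u_ib^{-i},\qquad\eta=\sum_{j<i\le n}v_ib^i.$$

For a vertex $y$, let $m_y$ be $2^{-n}$ times the product of the weights of its digits. For fixed $j$ and $\zeta$, these numbers sum to one.

Join $y$ of level $j$ to $z$ of level $j+1$ if their sign vectors and common digits agree and

$$\zeta_z-\zeta_y=(\xi_z-\xi_y)\eta_y. \tag{3.8}$$

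The right side is an integer of absolute value at most $b^n$. Give the edge the weight $c_{yz}=c_{zy}$ equal to $\rho^{2j}2^{-n}$ times the product of the weights of $u_1,\dots,u_j,v_{j+1},\dots,v_n$. The graph is invariant under $\zeta\mapsto\zeta+1$.

Let $\mathcal P$ be level $n+1$ and let $\mathcal Q$ be level $0$. Their vertices are called *terminals*. At any other vertex $y$, of level $j$,

$$c_y:=\sum_zc_{yz}=(\rho^{2j}+\rho^{2j-2})m_y.$$

Consider the walk with transition probabilities $p_{yz}=c_{yz}/c_y$, stopped at the terminals. It moves up with probability $\rho^2/(1+\rho^2)$ and down otherwise. Each step draws one fresh digit of the prescribed type, and $\theta$ never changes. Writing $j(y)$ for the level, we have

$$\sum_zp_{yz}\rho^{-j(z)}\le\frac2\rho\,\rho^{-j(y)}. \tag{3.9}$$

Thus, from any starting point, the stopping time $t_*$ satisfies

$$\mathbb P(t_*>t)\le\rho^n(2/\rho)^t\le\rho^{n-t/2}. \tag{3.10}$$

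In particular, the exit distribution $\pi_y$ has all moments in $\xi,\eta,\zeta$. For $1\le j\le n$, the probability of exiting in $\mathcal Q$ is

$$\tau_j=\frac{\rho^{-2j}-\rho^{-2n-2}}{1-\rho^{-2n-2}}\in\left[\tfrac12\rho^{-2j},\rho^{-2j}\right].$$

*Step 2. Data on the terminals.* Put

$$\varphi=\sum_{j=1}^n\theta_j\rho^{-j},\qquad\psi=-\sum_{j=1}^n\theta_j\rho^{-j}\frac{1-\tau_j}{\tau_j}.$$

Let $\varepsilon\in(0,1]$ be a parameter to be chosen. Define $x,a\in\mathbb R^6$ and $g\in\mathbb R$ by

$$\begin{aligned}
\text{on }\mathcal P:\quad&x=(0,\varphi,\xi,\xi^2,\zeta,0),&&a=n^{-2}(-\zeta^2,0,0,0,0,2\xi\zeta),&&g=\varphi;\\
\text{on }\mathcal Q:\quad&x=(1,\psi+\varepsilon\zeta,0,0,0,\eta),&&a=n^{-2}(n^2+\zeta^2,0,-2\eta\zeta,-\eta^2,2\zeta,0),&&g=0.
\end{aligned}$$

The number $\xi$, or $\eta$, determines all digits of a terminal and hence its sign vector. So distinct terminals have distinct $x$. The kernel $k(s,r)=\langle a_s-a_r,x_s-x_r\rangle$ vanishes on $\mathcal P\times\mathcal P$ and on $\mathcal Q\times\mathcal Q$. Direct expansion gives

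$$k(s,r)=1+n^{-2}G(s,r)^2,\qquad G(s,r)=\zeta_s-\xi_s\eta_r-\zeta_r\quad(s\in\mathcal P,\ r\in\mathcal Q). \tag{3.11}$$

Thus $k$ is nonnegative, translation invariant and independent of $\varepsilon$.

Extend $x,a,g$ to every vertex $y$ by taking means under $\pi_y$. These extensions are harmonic for the walk.

A vertex $y$ of level $j\in\{1,\dots,n\}$ carries no digit of index $j$. Reversing $\theta_j$ therefore gives another vertex $y'$, its *twin*. We claim that

$$x_y=x_{y'},\qquad|g_y-g_{y'}|=2(1-\tau_j)\rho^{-j}\ge\rho^{-j}. \tag{3.12}$$

Condition on the sequence of levels visited. The final values of $\xi,\xi^2,\eta,\zeta$ are then polynomials of degree at most two in each fresh digit. These digits are independent, and their first two moments do not depend on their type. Hence the conditional means agree for $y$ and $y'$. In the remaining expression $(1-\tau_j)\varphi+\tau_j\psi$, the coefficient of $\theta_j$ is zero. Finally, $g_y=(1-\tau_j)\varphi$. This proves (3.12).

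*Step 3. An energy estimate.* For an integer $M\ge1$, let $U$ be the set of nonterminal vertices with $0\le\zeta<M$. Let $\mathcal E$ be the set of edges meeting $U$, and let $\partial U$ be their endpoints outside $U$. Write $k(\pi,\pi')=\iint k\,d\pi\,d\pi'$ and $V_y=\frac12k(\pi_y,\pi_y)$. Define

$$W=\sum_{\{y,z\}\in\mathcal E}c_{yz}\langle a_y-a_z,x_y-x_z\rangle+\sum_{y\in U,\,z\in\partial U}c_{yz}V_z. \tag{3.13}$$

We have $k(\pi_y,\pi_z)=\langle a_y-a_z,x_y-x_z\rangle+V_y+V_z$. Since $\pi_y=\sum_zp_{yz}\pi_z$, it follows that

$$\sum_zc_{yz}\bigl(\langle a_y-a_z,x_y-x_z\rangle+V_z-V_y\bigr)=0\qquad(y\in U).$$

Summing over $y$ and substituting in (3.13) gives

$$W=\frac12\sum_{y\in U,\,z\in\partial U}c_{yz}\,k(\pi_y,\pi_z). \tag{3.14}$$

There are three kinds of boundary edges.

First, let $z=r\in\mathcal Q$ and run the walk $(y_t)$ from its neighbor $y$. Let $h_t$ be the highest level reached by time $t$, minus the current level. Digits with index above the highest level have never changed. Therefore

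$$|\eta_{y_t}-\eta_r|\le5b^{\,j(y_t)+h_t}.$$

The quantity $\zeta-\xi\eta_r-\zeta_r$ starts at zero. By (3.8), it changes by at most $10b^{h_t}$ on a step whose lower endpoint is $y_t$. On exit in $\mathcal P$, we thus have

$$|G(y_{t_*},r)|\le20\sum_{t<t_*}b^{h_t}.$$

Continue the level process as a biased walk on $\mathbb Z$. Reversing its increments and using the gambler's ruin formula gives $\mathbb P(h_t\ge h)\le\rho^{-2h}$. Hence $\mathbb Eb^{3h_t}\le4/3$, by (3.7). The Minkowski and Hölder inequalities, together with (3.10), give

$$\Bigl\|\sum_{t<t_*}b^{h_t}\Bigr\|_{L^2}\le C\sum_{t\ge0}\mathbb P(t_*>t)^{1/6}\le Cn.$$

By (3.11), $k(\pi_y,\pi_r)\le C$. The edges from $U$ to $\mathcal Q$ have total weight $M$, so they contribute at most $CM$ to (3.14).

Second, the edges from $U$ to $\mathcal P$ contribute exactly the same amount. Indeed, expand each exit distribution as a sum over paths. A path between terminals has as its weight the product of its edge weights divided by the product of $c_y$ over its interior visits. This weight is invariant under reversal. Each of the two sums counts exactly $M$ translates of each path between $\mathcal P$ and $\mathcal Q$, and paths with both ends on the same side have $k=0$.

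Third, let $z$ be nonterminal. Then $\zeta_y$ is within $b^n$ of an end of $[0,M)$. There are at most $e^{Cn\log n}$ such edges, each of weight at most $\rho^{2n}$. To bound $k(\pi_y,\pi_z)$, translate so that $\zeta_y=0$. The exit values then satisfy $|\xi|\le1$, $|\eta|\le3b^n$ and $|\zeta|\le b^n(t_*+1)$. By (3.10) and (3.11), the total contribution is at most $e^{Cn\log n}$, independently of $M$.

We may therefore fix $M\le e^{Cn\log n}$ so that

$$W\le CM. \tag{3.15}$$

*Step 4. The finite mapping.* The mean of an integrable random vector in a finite-dimensional space belongs to the convex hull of its values. By Carathéodory's theorem, for each $z\in\partial U$ there is a probability measure $\nu_z$, supported on at most $16$ terminals, with the same means as $\pi_z$ of

$$x|_{\varepsilon=0},\quad\zeta\mathbf 1_{\mathcal Q},\quad a,\quad g,\quad\langle x,a\rangle.$$

Let $\Sigma$ be the union of these supports. It is independent of $\varepsilon$, and $|\Sigma|\le e^{Cn\log n}$. For $R\ge1$, put

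$$\tilde x=(Rx,0),\qquad\tilde a=\bigl(R^{-1}(a+\varepsilon x),g\bigr),\qquad A\tilde x_s=\tilde a_s\quad(s\in\Sigma).$$

This defines a monotone mapping in $\mathbb R^7$. Its matrix $K_{sr}=k(s,r)+\varepsilon\|x_s-x_r\|^2$ is independent of $R$ and positive off the diagonal.

Define $\widetilde W$ by (3.13), using $\tilde x$, $\tilde a$ and

$$\widetilde V_z=\int\langle\tilde a_s-\tilde a_z,\tilde x_s-\tilde x_z\rangle\,d\nu_z(s).$$

Then $\widetilde W$ is independent of $R$ and tends to $W$ as $\varepsilon\to0$. Fix $\varepsilon>0$ so small that $\widetilde W\le W+1$ and $\varepsilon|\zeta_s-\zeta_r|\le1$ for all $s,r\in\Sigma$.

*Step 5. For large $R$, we have $\beta(A)\le C$.* Write $\chi=\psi+\varepsilon\zeta$ on $\mathcal Q$. We first show that, for $s,s'\in\Sigma\cap\mathcal P$ and $r,r'\in\Sigma\cap\mathcal Q$,

$$|\varphi_s-\varphi_{s'}|\,|\chi_r-\chi_{r'}|\le C\bigl(k(s,r)+k(s,r')+k(s',r)+k(s',r')\bigr). \tag{3.16}$$

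The sum on the right is at least $4$. If either pair has identical digits, the left side is at most $1$. Otherwise, let $i$ be the first index at which the digits of $s,s'$ differ, and let $l$ be the last index at which those of $r,r'$ differ. Then

$$|\varphi_s-\varphi_{s'}|\le3\rho^{-i},\quad|\chi_r-\chi_{r'}|\le6\rho^l,\quad|\xi_s-\xi_{s'}|\ge\tfrac12b^{-i},\quad|\eta_r-\eta_{r'}|\ge\tfrac12b^l.$$

This settles the case $l\le i$. Suppose that $l>i$. The alternating sum of the four values of $G$ has absolute value $|\xi_s-\xi_{s'}||\eta_r-\eta_{r'}|$. By (3.11) and (3.7), the sum in (3.16) is at least

$$\frac{b^{2(l-i)}}{64n^2}\ge\frac{\rho^{\,l-i}}{32}.$$

This proves (3.16).

Now let $\lambda\in\mathbb R^\Sigma$ be balanced, with $\sum_s\lambda_sx_s=0$. The first coordinate shows that $\lambda$ is balanced on each of $\mathcal P$ and $\mathcal Q$. The second gives

$$\sum_s\lambda_sg_s=\sum_{s\in\mathcal P}\lambda_s\varphi_s=-\sum_{r\in\mathcal Q}\lambda_r\chi_r.$$

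If this number is nonzero, draw $s,s'$ from the normalized positive and negative parts of $\lambda|_{\mathcal P}$, and independently draw $r,r'$ in the same way from $\lambda|_{\mathcal Q}$. Averaging (3.16) yields

$$\Bigl(\sum_s\lambda_sg_s\Bigr)^2\le C_0\,q(\lambda), \tag{3.17}$$

with $C_0$ absolute.

Suppose that (2.1), with $L=C_0+1$, failed for a sequence $R\to\infty$. Normalize the violating vectors in $\ell^1$ and pass to a limit $\lambda$. The left sides of (2.1) stay bounded, so $\sum_s\lambda_sx_s=0$. Moreover,

$$\Bigl(\sum_s\lambda_sg_s\Bigr)^2\ge(C_0+1)q(\lambda).$$

Here $q(\lambda)>0$, since $\lambda$ has at least two nonzero coordinates. This contradicts (3.17). Fix $R$ with $\beta(A)\le C_0+1$.

*Step 6. We have $\Lambda(A)\ge cn$.* Let $B$ be an $L$-Lipschitzian monotone extension of $A$. Put $w_y=B\tilde x_y$ on $U$ and $w_z=\tilde a_z$ on $\partial U$. Let $e=\tilde a-w$, and set $\widetilde V_z=0$ for $z\in U$.

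Define $(Pe)_y=\sum_{z\in U}p_{yz}e_z$. The operator $P$ is self-adjoint on $\ell^2(U)$ with weights $c_y$. By (3.9) and the Schur test, its norm is at most $2/\rho\le1/2$. Thus

$$\sum_{y\in U}c_y\|e_y\|^2\le4\sum_{y\in U}c_y\|e_y-(Pe)_y\|^2. \tag{3.18}$$

For $y\in U$, choose a neighbor $z$ with probability $p_{yz}$. Take the point $\tilde x_z$ if $z\in U$, and take $\tilde x_s$ with $s$ drawn from $\nu_z$ otherwise. This random point has mean $\tilde x_y$, and its image under $B$ has mean $\sum_zp_{yz}w_z$. Since $\tilde a$ is harmonic, Lemma 2.2(i) gives

$$\|e_y-(Pe)_y\|^2\le4L\sum_zp_{yz}\bigl(\langle w_z-w_y,\tilde x_z-\tilde x_y\rangle+\widetilde V_z\bigr).$$

Each bracket is nonnegative by monotonicity. Multiply by $c_y$ and sum over $U$; each edge occurs at most twice. Since $\tilde x$ is harmonic and $e$ vanishes on $\partial U$,

$$\sum_{\{y,z\}\in\mathcal E}c_{yz}\langle e_y-e_z,\tilde x_y-\tilde x_z\rangle=0.$$

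We may therefore replace $w$ by $\tilde a$ in the sum over $\mathcal E$. By (3.18) and (3.15),

$$\sum_{y\in U}c_y\|e_y\|^2\le32L\widetilde W\le CLM. \tag{3.19}$$

On the other hand, twins of level $j$ have the same value of $w$, by (3.12). Hence $\|e_y\|^2+\|e_{y'}\|^2\ge\frac12\rho^{-2j}$. Also $c_y=c_{y'}\ge\rho^{2j}m_y$, and the numbers $m_y$ sum to $M$ on each level of $U$. Therefore

$$\sum_{y\in U}c_y\|e_y\|^2\ge\frac{nM}4.$$

Comparing this with (3.19) gives $L\ge cn$. This proves (3.6) and the theorem. □
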